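# Approximate solutions of arbitrary order to Newton systems in interior-point methods without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ek and Forsgren showed that the primal-dual Newton direction of a bound-constrained problem can be approximated with error $O(\mu^2)$, where $\mu$ is the barrier parameter, by solving one reduced linear system. They assume strict complementarity and second-order sufficiency. We show that, along a path-following iteration for a sufficiently smooth problem, one reduced solve per step gives an error of any prescribed order in $\mu$. Strict complementarity is not needed. The right-hand side is corrected by a linear combination of earlier steps, with coefficients that do not depend on the problem. When no earlier steps are used, $q$ reduced solves give an error $O(\mu^{q+1})$ with strict complementarity and $O(\mu^{q+1/2})$ without it. Both exponents are optimal among deterministic procedures based on reduced solves and a fixed number of Hessian-vector products. The upper bounds extend to nonlinear inequality constraints, and to convex quadratic problems with no second-order condition.

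**Keywords:** interior-point methods, bound constraints, approximate Newton directions, degeneracy, extrapolation.

## 1 Introduction

We study the linear systems that a primal-dual interior-point method generates for the problem
$$
\text{minimize } f(x)\quad\text{subject to } x\ge0. \tag{P}
$$
The function $f:\mathbb R^n\to\mathbb R$ has a locally Lipschitz Hessian. Two-sided bounds and nonlinear inequality constraints are deferred to Appendix A.1.

Splitting a barrier Newton direction according to the active constraints is an old remedy for ill-conditioning; see Nash and Sofer [13], M. H. Wright [16] and, for preconditioners, Forsgren, Gill and Griffin [7]. The closest work to ours is that of Ek and Forsgren [3, Theorem 3.5]. They approximate the active components by explicit formulas, solve one reduced system for the others, and obtain an error $O(\mu^2)$. Their later low-rank approach for quadratic programs [4, Theorem 3.1] has error $O(\mu^2)$ after a reduction of $\mu$, and $O(\mu^3)$ when $\mu$ is unchanged. Both results require strict complementarity, which typically fails for the benchmark problems of [3].

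Extrapolation through barrier minimizers goes back to Fiacco and McCormick [6], and Heeman and Forsgren [9] analyze a higher-order primal-dual extrapolation method. Without strict complementarity, the trajectory of a monotone linear complementarity problem is analytic in $\sqrt\mu$ [15]; see [11] for semidefinite analogues. These expansions concern trajectories. At a degenerate solution, Newton-based methods converge only linearly [12], and the distance from an iterate to the trajectory can be comparable to the step. An expansion of the trajectory then does not predict the next Newton direction.

We therefore expand the iterates themselves. The main observation is that their decay rates depend only on the schedule for $\mu$, also at degenerate solutions. Hence a fixed linear recurrence predicts the next multiplier step to any order. The resulting error bounds are as follows.

| Result | Reduced solves | Strict complementarity | Without it |
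|---|---|---|---|
| Ek and Forsgren [3] | $1$ | $O(\mu^2)$ | not covered |
| Theorem 3.2, at a given point | $q$ | $O(\mu^{q+1})$ | $O(\mu^{q+1/2})$ |
| Theorem 3.6, along the iterations | $1$ | $O(\mu^{2+p})$ | $O(\mu^{3/2+p\omega})$ |

Here $p$ and $q$ are arbitrary positive integers. The number $\omega>0$ depends only on the schedule, and $\omega=1/2$ is attainable. Theorem 3.6 is the main result. It requires $f\in C^{p+2}$, geometric reduction of $\mu$ and a fixed number of unit steps for each $\mu$. Theorem 4.1 shows that, in the model considered there, such orders cannot be reached from the current point alone.

Section 2 sets up a rescaling of Newton's method that remains regular at $\mu=0$. Section 3 constructs the approximate solutions and bounds their errors. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Background

Write $z=(x,\lambda)$, $X=\operatorname{diag}(x)$, $\Lambda=\operatorname{diag}(\lambda)$ and $H=\nabla^2f(x)$. A dot denotes the componentwise product, $e$ is a vector of ones, and $\|\cdot\|$ is the Euclidean norm. The Newton direction $\Delta z^N$ is defined by
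$$
F'(z)\Delta z^N=-F_\mu(z),\qquad
F_\mu(z)=\begin{bmatrix}\nabla f(x)-\lambda\\ x\cdot\lambda-\mu e\end{bmatrix},\qquad
F'(z)=\begin{bmatrix}H&-I\\ \Lambda&X\end{bmatrix}. \tag{1}
$$
Let $z^*\ge0$ be a KKT point, so that $F_0(z^*)=0$, and let $H^*=\nabla^2f(x^*)$. Put
$$
\mathcal A=\{i:\lambda_i^*>0\},\quad \mathcal I=\{i:x_i^*>0\},\quad
\mathcal D=\{i:x_i^*=\lambda_i^*=0\},\quad \mathcal R=\mathcal I\cup\mathcal D .
$$

**Assumption 1.** The matrix $H^*_{\mathcal{RR}}$ is positive definite.

This is the assumption of [3] with strict complementarity, $\mathcal D=\emptyset$, removed. Throughout, $\nu\in\{1/2,1\}$. The value $\nu=1/2$ is always allowed, and $\nu=1$ is allowed only if $\mathcal D=\emptyset$.

**Definition 2.1** (Neighborhood). For a fixed $\delta>0$, let $\mathcal N(\mu,C)$ be the set of $z>0$ such that
$$
\|z-z^*\|<\delta,\qquad \|F_\mu(z)\|\le C\mu,\qquad x_i\lambda_i\ge\mu/C\quad(i\in\mathcal D).
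$$

The last condition is void under strict complementarity. In [3], the point is close to the trajectory for $\mu$ and the direction is computed for $\sigma\mu$, where $0<\sigma<1$. Our statements cover that setting, since
$$
\mathcal N(\mu,C)\subseteq\mathcal N\big(\sigma\mu,(C+\sqrt n)/\sigma\big). \tag{2}
$$
The symbols $O$ and $\Theta$ refer to $\mu\to0$. Their constants may depend on the problem and on fixed parameters such as $C$, but not on $z$ or $\mu$.

For $w=(u,v)\in\mathbb R^{2n}$, define
$$
Lw=(H^*u-v,\ \lambda^*_{\mathcal A}\cdot u_{\mathcal A},\ x^*_{\mathcal I}\cdot v_{\mathcal I}).
$$

**Lemma 2.2.** *Under Assumption 1, $w\mapsto u_{\mathcal D}$ is a bijection from $\ker L$ onto $\mathbb R^{\mathcal D}$. On $\ker L$ we have $v_{\mathcal D}=Mu_{\mathcal D}$, with $M$ symmetric positive definite.*

*Proof.* The equation $Lw=0$ says that $u_{\mathcal A}=0$, $u_{\mathcal I}=-(H^*_{\mathcal{II}})^{-1}H^*_{\mathcal{ID}}u_{\mathcal D}$ and $v=H^*u$. Thus $M$ is the Schur complement of $H^*_{\mathcal{II}}$ in $H^*_{\mathcal{RR}}$. ∎

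Estimates like the following are known [12, 18], and rule (3) follows the identification principle of [5].

**Lemma 2.3.** *Under Assumption 1, $\delta$ can be chosen so that, for every $C$, the points of $\mathcal N(\mu,C)$ satisfy*
$$
z-z^*=O(\mu^\nu),\qquad x_{\mathcal A},\ \lambda_{\mathcal I},\ L(z-z^*)=O(\mu),\qquad x_i,\lambda_i=\Theta(\sqrt\mu)\quad(i\in\mathcal D).
$$
*In particular, for small $\mu$,*
$$
\mathcal A=\{i:\lambda_i\ge\mu^{1/4}\}. \tag{3}
$$

*Proof.* For small $\delta$, the components of $\lambda_{\mathcal A}$ and $x_{\mathcal I}$ are bounded away from zero. Hence $x_{\mathcal A},\lambda_{\mathcal I}=O(\mu)$. With $\zeta=z-z^*$, Taylor's theorem gives $\|L\zeta\|\le O(\mu)+C_0\|\zeta\|^2$. In this proof, $C_0,C_1,C_2$ depend only on the problem.

Let $w$ be the orthogonal projection of $\zeta$ onto $\ker L$. Then $\|\zeta-w\|\le C_1\|L\zeta\|$, and Lemma 2.2 gives
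$$
\|w\|^2\le C_1u_{\mathcal D}^Tv_{\mathcal D}\le C_1\big(x_{\mathcal D}^T\lambda_{\mathcal D}+2\|\zeta\|\,\|\zeta-w\|\big).
$$
Adding $\|\zeta-w\|^2\le\|\zeta\|\,\|\zeta-w\|$, we get $\|\zeta\|^2\le C_2(x_{\mathcal D}^T\lambda_{\mathcal D}+\|\zeta\|\,\|L\zeta\|)$. If $C_0C_2\delta\le1/2$, it follows that
$$
\|\zeta\|^2=O(x_{\mathcal D}^T\lambda_{\mathcal D}+\mu\|\zeta\|).
$$
Thus $\zeta=O(\mu^\nu)$ and $L\zeta=O(\mu)$. The lower bounds on $\mathcal D$ follow from $x_i\lambda_i\ge\mu/C$. ∎

We fix this $\delta$. Now substitute $z=z^*+\varepsilon w$, where $\varepsilon=\mu^\nu$. Divide the complementarity rows of $F_\mu$ with index in $\mathcal D$ by $\varepsilon^2$, and all other rows by $\varepsilon$. The resulting function $G(w,\varepsilon)$ has the blocks
$$
\int_0^1\nabla^2f(x^*+\theta\varepsilon u)u\,d\theta-v,\qquad
\big(\lambda_i^*u_i+x_i^*v_i+\varepsilon u_iv_i-\varepsilon^{1/\nu-1}\big)_{i\notin\mathcal D},\qquad
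u_{\mathcal D}\cdot v_{\mathcal D}-e .
$$
With the convention $0^0=1$, these formulas make sense for all real $\varepsilon$. Both $G$ and its Jacobian $G_w$ are locally Lipschitz, and they are $C^p$ if $f\in C^{p+2}$. Define
$$
\Phi_\varepsilon(w)=w-G_w(w,\varepsilon)^{-1}G(w,\varepsilon),\qquad
\mathcal U=\{w:u_{\mathcal D}>0,\ v_{\mathcal D}>0\}.
$$
Newton's method is invariant under affine changes of variables and under row scaling, so
$$
\Delta z^N=\varepsilon\big(\Phi_\varepsilon(w)-w\big). \tag{4}
$$

**Lemma 2.4.** *Under Assumption 1, the map $(w,\varepsilon)\mapsto\Phi_\varepsilon(w)$ is defined and locally Lipschitz near $\mathcal U\times\{0\}$. It is $C^p$ there if $f\in C^{p+2}$. For small $\mu$ and $z\in\mathcal N(\mu,C)$, system (1) is nonsingular and $\Delta z^N=O(\mu^\nu)$.*

*Proof.* Introduce the symmetric bilinear map $B(w,\tilde w)=v_{\mathcal D}\cdot\tilde u_{\mathcal D}+u_{\mathcal D}\cdot\tilde v_{\mathcal D}$. Then
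$$
G_w(w,0)\tilde w=(L\tilde w,\ B(w,\tilde w)).
$$
If this vanishes and $w\in\mathcal U$, then $(M+\operatorname{diag}(v_i/u_i)_{i\in\mathcal D})\tilde u_{\mathcal D}=0$. Lemma 2.2 gives $\tilde w=0$. So $G_w(w,0)$ is nonsingular on $\mathcal U$, which proves the regularity statements. By Lemma 2.3, the scaled points of $\mathcal N(\mu,C)$ lie in a fixed compact subset of $\mathcal U$. The remaining claims follow from (4). ∎

## 3 Approximate solutions

All our approximations start from a prediction $y$ of $\Delta\lambda^N_{\mathcal A}$. We first show that one reduced solve gains a factor $\mu$ over the prediction error. We then construct predictions, first from the current point and then from earlier steps.

### 3.1 Partial approximate solutions and their completion

Let $W=X^{-1}\Lambda$ and $K=H_{\mathcal{RR}}+W_{\mathcal{RR}}$. Replacing $\Delta\lambda_{\mathcal A}$ by $y$ in the complementarity rows of (1) gives the partial approximate solution
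$$
\Delta x_i=-x_i+\frac{\mu-x_iy_i}{\lambda_i},\qquad i\in\mathcal A. \tag{5}
$$
The remaining rows of (1) are equivalent to
$$
\begin{aligned}
K\Delta x_{\mathcal R}&=-\nabla f(x)_{\mathcal R}+\mu X_{\mathcal{RR}}^{-1}e-H_{\mathcal{RA}}\Delta x_{\mathcal A},\\
\Delta\lambda&=\nabla f(x)-\lambda+H\Delta x .
\end{aligned}\tag{6}
$$
Denote the solution of (5) and (6) by $\Delta z(y)$. It costs one *reduced solve*, that is, one solve with $K$, and two products with $H$.

The complementarity-based formula of [3] is (5) with $y=0$. The Schur-based formula $\Delta x^S$ of [3] is (5) with $y_i=\nabla f(x)_i-\lambda_i+H_{ii}\Delta x_i^S$, which is $O(\mu)$. When $\mathcal D=\emptyset$, $K$ is the reduced matrix of [3].

**Proposition 3.1.** *Under Assumption 1, for small $\mu$ and $z\in\mathcal N(\mu,C)$, the matrix $K$ is positive definite with condition number $O(1)$. For every $y$,*
$$
\|\Delta z(y)-\Delta z^N\|\le O(\mu)\,\|y-\Delta\lambda^N_{\mathcal A}\|. \tag{7}
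$$

*Proof.* By Lemma 2.3, $H\to H^*$, $W_{\mathcal{RR}}=O(1)$ and $W_{\mathcal{AA}}^{-1}=O(\mu)$. This gives the claim on $K$. Since $\Delta z(\Delta\lambda^N_{\mathcal A})=\Delta z^N$, the error $(\delta x,\delta\lambda)=\Delta z(y)-\Delta z^N$ satisfies
$$
\delta x_{\mathcal A}=-W_{\mathcal{AA}}^{-1}(y-\Delta\lambda^N_{\mathcal A}),\qquad
\delta x_{\mathcal R}=-K^{-1}H_{\mathcal{RA}}\delta x_{\mathcal A},\qquad
\delta\lambda=H\delta x. \tag{8}
$$
This proves (7). ∎

### 3.2 Full approximate solutions at a given point

A prediction can be improved by block Gauss–Seidel sweeps,
$$
y^{(j+1)}=\Delta\lambda_{\mathcal A}(y^{(j)}),\qquad j=1,\dots,q-1, \tag{9}
$$
where $\mathcal A$ is computed from (3). Obtaining $\Delta z(y^{(q)})$ takes $q$ solves with the same matrix.

**Theorem 3.2.** *Under Assumption 1, let $z\in\mathcal N(\mu,C)$ and $y^{(1)}=O(\mu^\nu)$. Then*
$$
\|\Delta z(y^{(q)})-\Delta z^N\|=O(\mu^{q+\nu}).
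$$

*Proof.* By Lemma 2.4, $y^{(1)}-\Delta\lambda^N_{\mathcal A}=O(\mu^\nu)$. Apply (7) $q$ times. ∎

The case $q=\nu=1$ is the bound of [3]. For convex problems, Assumption 1 can also be dropped, although $K^{-1}$ may then be unbounded.

**Theorem 3.3.** *Let $f$ be convex, let $z^*$ be any KKT point, and let $y^{(1)}=0$. Suppose that $z>0$, $\|x\|\le C$, $\|F_\mu(z)\|\le C\mu$ and $x\cdot\lambda\ge(\mu/C)e$. Then (3) holds for small $\mu$, and $\|\Delta z(y^{(q)})-\Delta z^N\|$ is*

1. *$O(\mu^q)$ in general;*
2. *$O(\mu^{q+1/2})$ if $f$ is quadratic, in which case (7) also holds;*
3. *$O(\mu^{q+1})$ if $f$ is quadratic and $\mathcal D=\emptyset$.*

*Proof.* Let $d=x-x^*$ and $\bar H=\int_0^1\nabla^2f(x^*+\theta d)\,d\theta\succeq0$. Then $\bar Hd=\lambda-\lambda^*+O(\mu)$, and hence
$$
d^T\bar Hd+x^T\lambda^*+\lambda^Tx^*=x^T\lambda+O(\mu)=O(\mu).
$$
The terms on the left are nonnegative, and $\|\bar Hd\|^2\le\|\bar H\|\,d^T\bar Hd$. Therefore
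$$
x_{\mathcal A},\lambda_{\mathcal I}=O(\mu),\qquad \lambda-\lambda^*=O(\sqrt\mu). \tag{10}
$$
This gives (3) and $W_{\mathcal{AA}}^{-1}=O(\mu)$. System (1) reduces to
$$
(H+W)\Delta x^N=\mu X^{-1}e-\nabla f(x). \tag{11}
$$
The right-hand side multiplied by $W^{-1/2}$ is $(X\Lambda)^{-1/2}(\mu e-X\nabla f(x))=O(\sqrt\mu)$. Thus $(\Delta x^N)^T(H+W)\Delta x^N=O(\mu)$, and $\Delta\lambda^N=H\Delta x^N+O(\mu)=O(\sqrt\mu)$.

Convexity gives $0\preceq H_{\mathcal{AR}}K^{-1}H_{\mathcal{RA}}\preceq H_{\mathcal{AA}}$. By (8),
$$
\delta\lambda_{\mathcal A}=(H_{\mathcal{AA}}-H_{\mathcal{AR}}K^{-1}H_{\mathcal{RA}})\delta x_{\mathcal A},
$$
so each sweep multiplies the prediction error by $O(\mu)$. The final error is therefore at most
$$
O(\mu^q)\big(1+\|K^{-1}H_{\mathcal{RA}}\|\big)\|\Delta\lambda^N_{\mathcal A}\|.
$$
Part 1 follows, since $\|K^{-1}H_{\mathcal{RA}}\|^2\le\|K^{-1}\|\,\|H_{\mathcal{AA}}\|$ and $\|K^{-1}\|\le\|W^{-1}\|=O(1/\mu)$.

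For part 2, we bound $K^{-1}H_{\mathcal{RA}}$ by a determinant argument of the kind used in [1]. By Cramer's rule, its $(i,a)$ entry is
$$
\frac{\sum_{J\ni i}\det H_{JJ}^{(i,a)}\prod_{j\in\mathcal R\setminus J}W_{jj}}{\sum_J\det H_{JJ}\prod_{j\in\mathcal R\setminus J}W_{jj}} .
$$
Here $J\subseteq\mathcal R$, and $H_{JJ}^{(i,a)}$ is $H_{JJ}$ with column $i$ replaced by $H_{Ja}$. If $\det H_{JJ}=0$, then the rows of $H$ indexed by $J$ are dependent because $H\succeq0$. In that case $\det H_{JJ}^{(i,a)}=0$. The entry is thus bounded by the largest ratio $|\det H_{JJ}^{(i,a)}|/\det H_{JJ}$ with nonzero denominator. This is a constant when $f$ is quadratic, which proves part 2 and (7).

For part 3, the bound $W^{1/2}\Delta x^N=O(\sqrt\mu)$ gives $\Delta x^N_{\mathcal A}=O(\mu)$. By (10) and the lower bound on $x\cdot\lambda$, we have $X_{\mathcal{II}}^{-1}=O(1)$ and $W_{\mathcal{II}}=O(\mu)$. Hence $W_{\mathcal{II}}\Delta x^N_{\mathcal I}=O(\mu)$. The rows of (11) in $\mathcal I$ now give $H_{\mathcal{II}}\Delta x^N_{\mathcal I}=O(\mu)$. As $H\succeq0$, there is a constant matrix $Y$ with $H_{\mathcal{AI}}=YH_{\mathcal{II}}$. Thus $\Delta\lambda^N_{\mathcal A}=O(\mu)$. ∎

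### 3.3 Full approximate solutions along the iterations

We now allow only one reduced solve per step. Fix $\sigma\in(0,1)$ and integers $r,p\ge1$, and put $s=\sigma^\nu$. The method takes $r$ steps for each barrier parameter and then multiplies the parameter by $\sigma$.

The coefficients of the prediction involve one further number $\rho$. If $\nu=1$, set $\rho=0$. If $\nu=1/2$, require $4^{-r}<\sigma$. For example, $\sigma=0.1$ and $r=2$ are admissible. Let
$$
h(t)=\tfrac12(t+1/t),
$$
and let $h^r$ be its $r$-fold composition. On $[1,\infty)$ we have $0\le h'<1/2$. Hence $t\mapsto h^r(t)/s$ is a contraction of this interval, with a fixed point $t_*>1$. Set
$$
\rho=(h^r)'(t_*)/s,\qquad\text{so that}\qquad 0<\rho<2^{-r}/s<1 .
$$
In both cases, let $m=p(p+1)/2$ and define $\gamma_1,\dots,\gamma_m$ by
$$
\prod_{a,b\ge0,\ a+b<p}\big(1-s^{a+1}\rho^b\zeta\big)=1-\sum_{l=1}^m\gamma_l\zeta^l . \tag{12}
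$$

**Algorithm 1.** Given $\mu_0$ and $z_{1,0}$, do the following for $k=1,2,\dots$

1. Set $\mu_k=\sigma^k\mu_0$.
2. For $j=0,\dots,r-1$, with $z=z_{k,j}$ and $\mu=\mu_k$:
   - compute $\mathcal A$ from (3), and let $\mathcal R$ be its complement;
   - set $y_{k,j}=0$ if $k\le m$, and $y_{k,j}=\sum_{l=1}^m\gamma_l[\Delta\lambda_{k-l,j}]_{\mathcal A}$ otherwise;
   - set $\Delta z_{k,j}=\Delta z(y_{k,j})$ and $z_{k,j+1}=z_{k,j}+\Delta z_{k,j}$.
3. Set $z_{k+1,0}=z_{k,r}$.

In scaled variables, an outer iteration with exact Newton steps is
$$
T(w,\varepsilon)=(\Psi_\varepsilon(w),\,s\varepsilon),\qquad \Psi_\varepsilon=s^{-1}\Phi_\varepsilon^r .
$$
Convergence of Newton's method along a ray is familiar from singular equations [8]. The next lemma shows that here the only possible nonzero eigenvalue of $\Psi_0'$ at its fixed point is $\rho$, whatever the matrix $M$ is.

If $\mathcal D\ne\emptyset$, let
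$$
\mathcal S=\{w\in\mathcal U\cap\ker L:\ \|\sigma u_{\mathcal D}\cdot v_{\mathcal D}-e\|\le1/2\}.
$$
If $\mathcal D=\emptyset$, let $\mathcal S$ be any compact set.

**Lemma 3.4.** *Under Assumption 1, there are $w_*\in\mathcal U$ and a matrix $P=P^2$ such that*
$$
\Psi_0(w_*)=w_*,\qquad \Psi_0'(w_*)=\rho P .
$$
*Moreover, $\Psi_0^k\to w_*$ uniformly on $\mathcal S$. These orbits, including their intermediate Newton iterates, stay in a compact subset of $\mathcal U$.*

*Proof.* If $\mathcal D=\emptyset$, then $G(\cdot,0)$ is affine and $\Phi_0$ is constant, so we take $P=0$. Assume that $\mathcal D\neq\emptyset$. For $w\in\mathcal U$, the point $\Phi_0(w)$ is determined by
$$
L\Phi_0(w)=0,\qquad B(w,\Phi_0(w))=\tfrac12B(w,w)+e. \tag{13}
$$
In this proof we omit the subscript $\mathcal D$ on $u$ and $v$.

*The fixed point.* The function $\frac12u^TMu-\sum_i\log u_i$ is strictly convex with compact sublevel sets. Hence there is exactly one $\bar w\in\mathcal U\cap\ker L$ with $\bar u\cdot\bar v=e$. By (13), $\Phi_0(t\bar w)=h(t)\bar w$. So $w_*=t_*\bar w$ is a fixed point of $\Psi_0$.

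*The derivative.* Since $G_w(\bar w,0)$ is nonsingular, $\ker L$ and $\ker B(\bar w,\cdot)$ are complementary. Let $P$ project onto the first along the second. Differentiate (13) at $t\bar w$ in a direction $\tilde w$. With $\dot w=\Phi_0'(t\bar w)\tilde w$, this gives
$$
L\dot w=0,\qquad h(t)B(\bar w,\tilde w)+tB(\bar w,\dot w)=tB(\bar w,\tilde w).
$$
Thus $\Phi_0'(t\bar w)=(1-h(t)/t)P=h'(t)P$. The chain rule gives $\Psi_0'(w_*)=\rho P$.

*Attraction.* Let $w\in\mathcal U\cap\ker L$ satisfy $u\cdot v=t^2(e+g)$, with $t>1$ and $\|g\|\le1/2$. Points of $\mathcal S$ have this form with $t=1/s$. Write
$$
w^+=\Phi_0(w)=\beta w+\tilde w,\qquad \beta=h(t)/t=(1+t^{-2})/2 .
$$
By (13), $\tilde w\in\ker L$ and $B(w,\tilde w)=-g$.

We use the standard primal-dual scaling [17]. Put $a_i=\tilde u_i\sqrt{v_i/u_i}$ and $b_i=\tilde v_i\sqrt{u_i/v_i}$. Then $a^Tb=\tilde u^TM\tilde u\ge0$, so
$$
\|a\|^2+\|b\|^2\le\|a+b\|^2\le2\|g\|^2/t^2 .
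$$
It follows that $\|\tilde u\cdot\tilde v\|\le\|g\|/(2t^2)$. Also, $|\tilde u_i|/u_i$ and $|\tilde v_i|/v_i$ are at most $2\|g\|/t^2\le t^{-2}<\beta$, so $w^+\in\mathcal U$. Furthermore,
$$
u^+\cdot v^+=h(t)^2(e+g)-\beta g+\tilde u\cdot\tilde v=h(t)^2(e+g^+),
$$
where
$$
\|g^+\|\le\frac{h(t)^2-\beta+1/(2t^2)}{h(t)^2}\,\|g\|=\Big(1-\frac1{2h(t)^2}\Big)\|g\| .
$$
Division of $w$ by $s$ replaces $t$ by $t/s$ and leaves $g$ unchanged.

The sequence of values of $t$ is the same for all starting points in $\mathcal S$. It is bounded, and its terms at the starts of the outer iterations tend to $t_*$. Hence $g\to0$ uniformly. By Lemma 2.2, the sets $\{w\in\mathcal U\cap\ker L:e/2\le u\cdot v\le Ce\}$ are compact. Compactness and the uniqueness of $\bar w$ give the uniform convergence. ∎

We next turn this spectral information into a recurrence. The device, letting $T$ act linearly on Taylor polynomials, is Carleman linearization [2]. Put $\xi_*=(w_*,0)$ and $d=m+p$.

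**Lemma 3.5.** *Let Assumption 1 hold and let $f\in C^{p+2}$. Every $C^p$ function $g$ defined near $\xi_*$ satisfies*
$$
g(T^d\xi)-\sum_{l=1}^m\gamma_ls^{-l}g(T^{d-l}\xi)=O(\|\xi-\xi_*\|^p)\qquad(\xi\to\xi_*).
$$

*Proof.* By Lemmas 2.4 and 3.4, $T$ is $C^p$ near its fixed point $\xi_*$, and
$$
T'(\xi_*)=\begin{bmatrix}\rho P&c\\0&s\end{bmatrix}
$$
for some vector $c$. Let $Qg=g\circ T$ and $\pi_i(\zeta)=\zeta\prod_{a+b=i}(\zeta-s^a\rho^b)$.

Consider the operator $\phi\mapsto\phi\circ T'(\xi_*)$ on homogeneous polynomials of degree $i$. If $\rho\ne s$, then $T'(\xi_*)$ is diagonalizable with eigenvalues in $\{0,\rho,s\}$. In its eigencoordinates, each monomial is an eigenvector of the operator, with eigenvalue $0$ or $s^a\rho^b$, where $a+b=i$. So $\pi_i$ annihilates the operator. For fixed $P$, $c$ and $s$, this is a polynomial identity in $\rho$. It therefore also holds for $\rho=s$.

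Let $\mathcal J_i$ be the space of $C^p$ functions near $\xi_*$ that are $O(\|\xi-\xi_*\|^i)$. For $i<p$, $Q$ maps $\mathcal J_i$ into itself, and acts on the Taylor term of degree $i$ by the operator above. Thus $\pi_i(Q)\mathcal J_i\subseteq\mathcal J_{i+1}$, and $\pi_{p-1}(Q)\cdots\pi_0(Q)g\in\mathcal J_p$. Finally, (12) gives
$$
\prod_{i<p}\pi_i(\zeta)=\zeta^d-\sum_{l=1}^m\gamma_ls^{-l}\zeta^{d-l},
$$
which proves the claim. ∎

We can now prove the main result. Let $\Delta z^N_{k,j}$ be the solution of (1) at the iterate $z_{k,j}$ with $\mu=\mu_k$.

**Theorem 3.6.** *Let Assumption 1 hold and let $f\in C^{p+2}$. Choose $\omega\in(0,\nu]$ with $\sigma^\omega>\rho$. For every $C$ there are $\bar\mu,C'>0$ with the following property. Suppose that $\mu_0\le\bar\mu$ and that $z_{1,0}=(x,\lambda)$ satisfies*
$$
z_{1,0}\in\mathcal N(\mu_0,C),\qquad \|x_{\mathcal D}\cdot\lambda_{\mathcal D}-\mu_0e\|\le\mu_0/2 .
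$$
*Then Algorithm 1 is well defined, $z_{k,j}\in\mathcal N(\mu_k,C')$ for all $k$ and $j$, and*
$$
\|\Delta z_{k,j}-\Delta z^N_{k,j}\|=O\big(\mu_k^{1+\nu+p\omega}\big)\qquad(k\to\infty). \tag{14}
$$
*The constant in (14) may depend on $\mu_0$ and $z_{1,0}$.*

*Proof.* Write $\varepsilon_k=\mu_k^\nu$, $z_{k,j}=z^*+\varepsilon_kw_{k,j}$ and $\eta_{k,j}=(\Delta z_{k,j}-\Delta z^N_{k,j})/\varepsilon_k$. As long as the iterates stay in $\mathcal N(\mu_k,C')$, (4) and (7) give
$$
w_{k,j+1}=\Phi_{\varepsilon_k}(w_{k,j})+\eta_{k,j},\qquad
\eta_{k,j}=O\big(\|y_{k,j}-[\Delta\lambda^N_{k,j}]_{\mathcal A}\|\big). \tag{15}
$$
In addition, $w_{k+1,0}=w_{k,r}/s$.

*Step 1: stability of the limit iteration.* Choose $\rho'\in(\rho,\sigma^\omega)$, and use the norm $|w|=\|Pw\|+\|w-Pw\|$. In this norm, $\Psi_0$ is a $\rho'$-contraction on a small closed ball $\mathcal B$ around $w_*$. By Lemma 3.4, some $\Psi_0^{k_0}$ maps $\mathcal S$ into the interior of $\mathcal B$.

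Consequently there are $\tau>0$ and a compact set $\mathcal C\subset\mathcal U$ with the following property. Any finite or infinite sequence with $w_{k+1,0}=w_{k,r}/s$ and
$$
\operatorname{dist}(w_{1,0},\mathcal S)\le\tau,\qquad \|w_{k,j+1}-\Phi_0(w_{k,j})\|\le\tau \tag{16}
$$
stays in $\mathcal C$ and has $w_{k,0}\in\mathcal B$ for $k>k_0$. For the first $k_0$ outer iterations, this follows from uniform continuity. After that, a perturbed outer iteration differs from $\Psi_0$ by $O(\tau)$, so it maps $\mathcal B$ into itself.

*Step 2: the algorithm is well defined.* We show by induction that, for small $\bar\mu$, the iterates satisfy (16) and lie in $\mathcal N(\mu_k,C')$. The constant $C'$ is specified below and does not depend on $\bar\mu$.

By Lemma 2.3, the possible points $w_{1,0}$ lie in a compact subset of $\mathcal U$. If $\mathcal D=\emptyset$, take this set as $\mathcal S$. Otherwise $Lw_{1,0}=O(\sqrt{\mu_0})$, so all limit points as $\mu_0\to0$ lie in $\mathcal S$. This gives the first part of (16).

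Suppose that the claim holds up to $z=z_{k,j}$. Then (3) returns the correct set. Each step of an earlier outer iteration $k-l$ is $\varepsilon_{k-l}$ times a difference of two points of $\mathcal C$. Hence $y=y_{k,j}=O(\varepsilon_k)$. Lemma 2.4 and (15) give
$$
\eta_{k,j}=O(\varepsilon_k),\qquad w_{k,j+1}-\Phi_0(w_{k,j})=O(\varepsilon_k). \tag{17}
$$
So (16) continues to hold, and $w_{k,j+1}\in\mathcal C$. The new point $z^+=z_{k,j+1}$ has three properties.

- By (6), $\nabla f(x^+)-\lambda^+=O(\|\Delta x\|^2)=O(\mu_k)$, with a constant determined by $f$ and $\mathcal C$.
- For $i\in\mathcal D$, both $x_i^+$ and $\lambda_i^+$ are positive, and $x_i^+\lambda_i^+=\Theta(\mu_k)$ with constants determined by $\mathcal C$.
- For $i\in\mathcal A$ we have $x_i^+\lambda_i=\mu_k-x_iy_i$, and for $i\in\mathcal I$ we have $x_i\lambda_i^+=\mu_k-\lambda_i\Delta x_i$. Both right-hand sides are $\mu_k(1+O(\varepsilon_k))$. For small $\bar\mu$, the new components are therefore positive and $x_i^+\lambda_i^+\le2\mu_k$.

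Hence $z^+\in\mathcal N(\mu_k,C'')$, where $C''$ does not depend on $C'$. By (2), the choice $C'=(\max\{C,C''\}+\sqrt n)/\sigma$ closes the induction.

*Step 3: convergence of the scaled iterates.* For $k>k_0$, (17) gives
$$
|w_{k+1,0}-w_*|\le\rho'|w_{k,0}-w_*|+O(\varepsilon_k).
$$
Put $\xi_k=(w_{k,0},\varepsilon_k)$. Since $\rho'<\sigma^\omega$ and $\omega\le\nu$, we obtain $\xi_k-\xi_*=O(\mu_k^\omega)$.

*Step 4: the prediction error.* Let $g_j(w,\varepsilon)$ be the $v_{\mathcal A}$-part of $\Phi_\varepsilon^{j+1}(w)-\Phi_\varepsilon^j(w)$. This function is $C^p$ near $\xi_*$. Let
$$
E_k=\max\{\|\eta_{k',j}\|:\ k-d\le k'\le k,\ 0\le j<r\}.
$$
Compare the algorithm with the exact Newton iteration started at $\xi_{k-d}$. By (15) and Lipschitz continuity, their scaled iterates differ by $O(E_k)$ over the next $(d+1)r$ steps. For large $k$ and $1\le l\le m$, it follows that
$$
\begin{aligned}
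{}[\Delta\lambda_{k-l,j}]_{\mathcal A}&=s^{-l}\varepsilon_k\big(g_j(T^{d-l}\xi_{k-d})+O(E_k)\big),\\
[\Delta\lambda^N_{k,j}]_{\mathcal A}&=\varepsilon_k\big(g_j(T^d\xi_{k-d})+O(E_k)\big).
\end{aligned}
$$
Lemma 3.5 and Step 3 now give
$$
y_{k,j}-[\Delta\lambda^N_{k,j}]_{\mathcal A}=\varepsilon_k\,O(\mu_k^{p\omega}+E_k). \tag{18}
$$
If $E_k=O(\mu_k^\alpha)$ with $\alpha\le p\omega$, then (15) and (18) improve this to $E_k=O(\mu_k^{\alpha+\nu})$. By (17), we may start from $\alpha=0$. After finitely many repetitions, $E_k=O(\mu_k^{p\omega})$. Inserting this into (18) and applying (7) proves (14). ∎

Under strict complementarity we may take $\nu=\omega=r=1$. Only $p$ earlier multiplier steps are then used, and the error is $O(\mu^{p+2})$. For example, the predictions
$$
y_k=\sigma[\Delta\lambda_{k-1}]_{\mathcal A}
\qquad\text{and}\qquad
y_k=(\sigma+\sigma^2)[\Delta\lambda_{k-1}]_{\mathcal A}-\sigma^3[\Delta\lambda_{k-2}]_{\mathcal A}
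$$
give errors $O(\mu^3)$ and $O(\mu^4)$, respectively.

The choice $\nu=1/2$ needs no knowledge of $\mathcal D$. Any positive point within distance $\delta$ of $z^*$ with $\|F_{\mu_0}(z)\|\le\mu_0/2$ and $\mu_0$ small is an admissible start. If $2^{-r}\le\sigma$, then $\rho<s$, so $\omega=1/2$ is allowed and the error is $O(\mu^{(p+3)/2})$.

## 4 Lower bounds

The $O(\mu^2)$ bound for the formulas of [3] is false without strict complementarity. Take
$$
f(x)=x_1+x_1^2+x_1x_2+x_2^2,
$$
for which $x^*=0$, $\mathcal A=\{1\}$, $\mathcal D=\{2\}$ and $\bar v_1=1/\sqrt2$. At the trajectory point for $\mu/\sigma$, the scaled variable tends to $t\bar w$ with $t=\sigma^{-1/2}$. By (4),
$$
\Delta\lambda_1^N/\sqrt\mu\to(h(t)-t)/\sqrt2\ne0 .
$$
By (8), every $y=O(\mu)$ then gives an error $\Theta(\mu^{3/2})$ in $\Delta x_1$.

We now show that no other formula does better with the same information.

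A *$(q,b)$-procedure* is a deterministic rule that receives $\mu$, $\sigma$, $z$, $\nabla f(x)$, the sets $\mathcal A,\mathcal I,\mathcal D$ and the diagonal of $H$. It may request at most $q$ solves with $K$ and at most $b$ products with $H$, for adaptively chosen vectors and in any order. It then returns a vector $\Delta z$. All other computation is free. The approximations of [3] and of Section 3.2 are of this form.

**Theorem 4.1.** *Fix integers $q,b\ge0$, and fix $\sigma\in(0,1)$ and $\nu\in\{1/2,1\}$. There are $n$ and $c,\bar\mu>0$ such that, for every $(q,b)$-procedure and every $\mu\le\bar\mu$, some quadratic $f$ on $\mathbb R^n$ has the following properties.*

1. *We have $I\preceq H\preceq3I$, and the nonzero components of $z^*$ lie in $[1/2,2]$.*
2. *The set $\mathcal D$ is empty if $\nu=1$, and has one element if $\nu=1/2$.*
3. *At the point $z>0$ with $F_{\mu/\sigma}(z)=0$, the output satisfies $\|\Delta z-\Delta z^N\|\ge c\mu^{q+\nu}$.*

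*Proof.* We adapt the resisting-oracle method of Nemirovsky and Yudin [14].

*The Hessian.* Put $\hat\mu=\mu/\sigma$, $\kappa=b+2$ and $\ell=(q+1)\kappa-1$. Among the integers $0,\dots,\ell$, call $\kappa,2\kappa,\dots,q\kappa$ *separators*. They divide the remaining integers into $q+1$ *runs* of consecutive integers.

The coordinates consist of the index $1$ and three blocks $V_0,V_1,V_2$, each of size $\ell+q+b+3$. We will choose orthonormal vectors $a_0,\dots,a_\ell$, where $a_0$ is the first coordinate vector. For $j\ge1$, the vector $a_j$ is orthogonal to $e$. It is supported in $V_0$ if $j$ is a separator. Otherwise it is supported in $V_1$ for odd $j$ and in $V_2$ for even $j$. Set
$$
H=2I+\tfrac12\sum_{j<\ell}\big(a_ja_{j+1}^T+a_{j+1}a_j^T\big).
$$
Then $I\preceq H\preceq3I$. Consecutive vectors have disjoint supports, so every diagonal entry of $H$ is $2$.

*The point.* Let $\mathcal A=V_0$, let $\mathcal R$ be its complement, and put $\beta=1/[H_{\mathcal{RR}}^{-1}]_{11}\in[1,3]$. The span of $a_0,\dots,a_{\kappa-1}$ is invariant under $H_{\mathcal{RR}}$, so $\beta$ depends only on $\kappa$. Define
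$$
(x_i,\lambda_i)=(\hat\mu,1)\ \text{ on }V_0,\qquad (x_i,\lambda_i)=(1,\hat\mu)\ \text{ on }V_1\cup V_2 .
$$
Let $(x_1,\lambda_1)$ be $(1,\hat\mu)$ if $\nu=1$, and $(\sqrt{\hat\mu/\beta},\sqrt{\beta\hat\mu})$ if $\nu=1/2$. Let $f$ be a quadratic with Hessian $H$ and $\nabla f(x)=\lambda$. Then $F_{\hat\mu}(z)=0$.

Since $H_{\mathcal{RA}}e=0$, the point given by
$$
x^*_{\mathcal A}=0,\qquad x^*_{\mathcal R}=x_{\mathcal R}-H_{\mathcal{RR}}^{-1}\lambda_{\mathcal R}
$$
satisfies $\nabla f(x^*)_{\mathcal R}=0$. With $\lambda^*=\nabla f(x^*)$, we have $z^*-z=O(\hat\mu^\nu)$, uniformly in the choice of the $a_j$. Moreover, $a_j^T\lambda=0$ for $j\ge1$. Hence $x_1^*=x_1-\lambda_1/\beta$, which is zero when $\nu=1/2$. For small $\mu$, $z^*$ is therefore the KKT point, its set $\mathcal A$ is $V_0$, and properties 1 and 2 hold. The input of the procedure does not depend on $a_1,\dots,a_\ell$.

*The Newton direction.* By (11), $(H+W)\Delta x^N=-(1-\sigma)\lambda$. The span of the $a_j$ is invariant under $H+W$. In this basis, the restriction is a positive definite tridiagonal matrix $S$ with off-diagonal entries $1/2$. Its diagonal entries are $2+1/\hat\mu$ at the $q$ separators and at most $5$ elsewhere. The projection of $\lambda$ onto this span is $\lambda_1a_0$. Cramer's rule and Hadamard's inequality give
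$$
|a_\ell^T\Delta x^N|=\frac{(1-\sigma)\lambda_12^{-\ell}}{\det S}
\ge\frac{(1-\sigma)\lambda_12^{-\ell}}{\prod_jS_{jj}}\ge c\mu^{q+\nu}. \tag{19}
$$

*The choice of the vectors.* We fix the $a_j$ in order while the procedure runs. Each new vector is taken orthogonal to all query vectors received so far, with vectors on $\mathcal R$ padded by zeros. Suppose that $a_0,\dots,a_i$ are fixed when a query $v$ arrives. Then $a_j^Tv=0$ will hold for all $j>i$.

- The product $Hv$ depends only on $a_0,\dots,a_{i+1}$. We fix one more vector and answer.
- The matrix $K$ preserves the span of each run and equals $(2+\hat\mu)I$ on the orthogonal complement of these spans. So $K^{-1}v$ depends only on the runs that meet $\{0,\dots,i\}$. We fix at most $\kappa-1$ more vectors and answer.

At termination, $i\le b+q(\kappa-1)<\ell$. Choose the remaining vectors orthogonal also to the returned $\Delta x$. Each choice is subject to at most $\ell+q+b+2$ homogeneous linear conditions in its block, so it is possible. All answers agree with the resulting $H$, and $a_\ell^T\Delta x=0$. Property 3 now follows from (19). ∎

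On the class of problems and points in Theorem 4.1, $\|K^{-1}\|$ and $\|H_{\mathcal{II}}^{-1}\|$ are at most $1$. The constants in the proof of Theorem 3.3 are then uniform. Hence the worst-case exponent on this class is exactly $q+\nu$ whenever $q\ge1$ and $b\ge2q$. The lower bound does not apply to procedures that read all of $H$ or solve with other matrices.

## 5 Conclusions

In the model of Section 4, one reduced solve at a single point gives order $2$ under strict complementarity and order $3/2$ without it, and no more. Each further solve adds one to the order. Along Algorithm 1, one solve per step gives any prescribed order in both cases, because the Newton steps approximately satisfy a recurrence that does not depend on the problem.

The results are asymptotic and assume exact arithmetic. We have made no numerical experiments and have not estimated how the constants grow with $p$. Theorem 3.6 does not cover adaptive step lengths or adaptive updates of $\mu$.

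## Appendix

### A.1 The general case

Consider the problem of minimizing $f(\chi)$ subject to $c(\chi)\ge0$, where $f$ and $c$ have locally Lipschitz second derivatives. To keep the notation, call the slack vector $x$. Let $z=(\chi,x,\lambda)$ and $J=c'(\chi)$, and let $H$ be the Hessian of $f-\lambda^Tc$ with respect to $\chi$. Put
$$
F_\mu(z)=(E(z),\ x\cdot\lambda-\mu e),\qquad E(z)=(\nabla f(\chi)-J^T\lambda,\ c(\chi)-x).
$$
The index sets and neighborhoods are defined as before, with positivity required only of $x$ and $\lambda$. Assumption 1 is replaced by two conditions: $J^*_{\mathcal A\cup\mathcal D}$ has full row rank, and $H^*$ is positive definite on $\ker J^*_{\mathcal A}$.

Define $\Delta z(y)$ by (5) and the remaining Newton equations. The reduced solve is now
$$
\begin{bmatrix}H+J_{\mathcal R}^TW_{\mathcal{RR}}J_{\mathcal R}&J_{\mathcal A}^T\\ J_{\mathcal A}&0\end{bmatrix}
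\begin{bmatrix}\Delta\chi\\-(\lambda+\Delta\lambda)_{\mathcal A}\end{bmatrix}
=\begin{bmatrix}-\nabla f+J_{\mathcal R}^T\big(\mu X^{-1}e-W(c-x)\big)_{\mathcal R}\\ (x+\Delta x-c)_{\mathcal A}\end{bmatrix}. \tag{20}
$$
It is followed by $\Delta x_{\mathcal R}=(c-x+J\Delta\chi)_{\mathcal R}$ and $\Delta\lambda_{\mathcal R}=(\mu X^{-1}e-\lambda-W\Delta x)_{\mathcal R}$.

For two-sided bounds with distinct endpoints, the rank condition is automatic. The second block of (20) then fixes $|\mathcal A|$ components of $\Delta\chi$, and one positive definite system in the other components remains.

**Theorem A.1.** *Under these conditions, estimate (7) and Theorem 3.2 hold. If $f,c\in C^{p+2}$, then Theorem 3.6 holds.*

*Proof.* Write $w=(a,u,v)$ and $Lw=(E'(z^*)w,\ \lambda^*_{\mathcal A}\cdot u_{\mathcal A},\ x^*_{\mathcal I}\cdot v_{\mathcal I})$. The equation $Lw=0$ means that
$$
H^*a=J^{*T}v,\qquad J^*a=u,\qquad u_{\mathcal A}=0,\qquad v_{\mathcal I}=0 .
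$$
For given $u_{\mathcal D}$, this is a saddle-point system for $(a,v_{\mathcal A\cup\mathcal D})$, which is nonsingular by the two conditions. For $w,\tilde w\in\ker L$ we have $\tilde u_{\mathcal D}^Tv_{\mathcal D}=\tilde a^TH^*a$. This form is symmetric, and it is positive definite because $J^*_{\mathcal A}a=0$. So Lemma 2.2 holds.

The first block of $G$ becomes $\int_0^1E'(z^*+\theta\varepsilon w)w\,d\theta$. The proofs of Lemmas 2.3, 2.4, 3.4 and 3.5 use only Lemma 2.2, the smoothness of $E$ and the form of the complementarity rows. They apply unchanged.

The matrix $W_{\mathcal{RR}}$ is bounded and positive semidefinite. At every limit point of the matrix in (20), the upper left block is therefore positive definite on $\ker J^*_{\mathcal A}$. Each limit point is thus nonsingular, so the inverse is bounded for small $\mu$. The prediction enters only through $\Delta x_{\mathcal A}$, with the factor $W_{\mathcal{AA}}^{-1}=O(\mu)$. This proves (7), and hence Theorem 3.2.

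The proof of Theorem 3.6 uses (6) only for the complementarity rows and for the residual of the other rows. Here the step satisfies $E(z)+E'(z)\Delta z=0$, so $E(z+\Delta z)=O(\|\Delta z\|^2)$. That proof therefore applies as well. ∎

### A.2 Convex quadratic problems

We return to (P) and drop Assumption 1. The minimizer may be degenerate and need not be unique.

**Theorem A.2.** *Let $f$ be a convex quadratic for which (P) has a nonempty bounded set of minimizers. Let $\nu=1/2$, $r\ge2$ and $4^{-r}<\sigma$, and choose $p$ and $\omega$ as in Theorem 3.6. There are $\bar\mu,\theta>0$ with the following property. Suppose that $\mu_0\le\bar\mu$ and that $z_{1,0}=(x,\lambda)>0$ satisfies*
$$
\lambda=\nabla f(x),\qquad \|x\cdot\lambda-\mu_0e\|\le\theta\mu_0 .
$$
*Then Algorithm 1 is well defined, its iterates are positive, and (14) holds.*

*Proof.* We use a scaling with three groups of variables, as is customary for degenerate complementarity problems [12, 15].

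*Scaling.* Choose $z^*$ with $\mathcal I$ maximal. The minimizers form the polyhedron $\{x\ge0:Hx=Hx^*,\ x_{\mathcal A}=0\}$, on which $x_{\mathcal D}=0$. Split $w=w^0+w^1+w^2$, where the parts carry the coordinates $(u_{\mathcal I},v_{\mathcal A})$, $(u_{\mathcal D},v_{\mathcal D})$ and $(u_{\mathcal A},v_{\mathcal I})$, respectively. Substitute
$$
z=w^0+\varepsilon w^1+\varepsilon^2w^2,\qquad \varepsilon=\sqrt\mu .
$$
Row operations bring $[H,\,-I]$ to block upper triangular form with respect to these groups, with diagonal blocks of full row rank. Divide the block rows by $1$, $\varepsilon$ and $\varepsilon^2$. The equations become
$$
G(w,\varepsilon)=\big(L(\varepsilon)(w-z^*),\ u\cdot v-e\big)=0,
$$
where $L(\varepsilon)$ is polynomial in $\varepsilon$ and $L(0)$ is block diagonal of rank $n$.

For $\varepsilon>0$, convexity gives $u^Tv\ge0$ on $\ker L(\varepsilon)$. Since the rank is constant, this also holds at $\varepsilon=0$. Hence $G_w(w,0)$ is nonsingular on $\mathcal U=\{w>0\}$, and $\Phi$ is smooth near $\mathcal U\times\{0\}$. Also, $G(\cdot,0)$ has at most one zero in $\mathcal U$, since two distinct zeros would satisfy $(u-u')^T(v-v')<0$.

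*Starting points.* Let $\theta\le1/2$. The starting points are bounded, because $f(x)-f(x^*)\le x^T\lambda$ and the feasible sublevel sets are bounded. So (10) applies. Hoffman's theorem [10] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear system. With (10), it gives $x_{\mathcal D}=O(\sqrt{\mu_0})$.

The starting points, scaled with $\varepsilon_0=\sqrt{\mu_0}$, are thus bounded and satisfy $u\cdot v\ge e/2$. They lie in a compact subset of $\mathcal U$. We may assume that they exist for arbitrarily small $\mu_0$ and $\theta$. As $\mu_0,\theta\to0$, they then tend to the unique zero $\bar w$ of $G(\cdot,0)$ in $\mathcal U$.

*The limit iteration.* Put $\bar w(t,t')=\bar w^0+t\bar w^1+t'\bar w^2$. Since $L(0)$ is block diagonal, substitution in the Newton equations gives
$$
\Phi_0(\bar w(t,t'))=\bar w(h(t),1).
$$
The rescaling between outer iterations now multiplies the three parts by $1$, $s^{-1}$ and $s^{-2}$, and we define $\Psi_\varepsilon$ accordingly. The orbit of $\bar w(s^{-1},s^{-2})$ under $\Psi_0$ tends to the fixed point $w_*=\bar w(t_*,s^{-2})$.

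At $\varepsilon=0$, the equations for $w^1$ decouple from those for $(w^0,w^2)$. On the first subsystem, the computation in Lemma 3.4 shows that the derivative of an outer iteration is $\rho$ times a projection. On the second, the first Newton step reaches the root, so the second Newton step has derivative zero. As $r\ge2$, we get $\Psi_0'(w_*)=\rho P$ with $P^2=P$. The conclusions of Lemmas 3.4 and 3.5 therefore hold, with $\mathcal S=\{\bar w(s^{-1},s^{-2})\}$.

*The errors.* We follow the proof of Theorem 3.6, whose Step 1 applies with the new rescaling. The algorithm preserves $\lambda=\nabla f(x)$. While $w_{k,j}\in\mathcal C$, the iterates are positive and satisfy the hypotheses of Theorem 3.3. Hence (3) and (7) hold. Scaling enlarges an error by at most $1/\mu_k$, so (15) holds for the scaled error. By (10) and the bound following (11), both $y_{k,j}$ and $\Delta\lambda^N_{k,j}$ are $O(\varepsilon_k)$. This gives (17). So the scaled iterates stay in $\mathcal C$, and Step 3 applies.

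For Step 4, write $H_{\mathcal{AI}}=YH_{\mathcal{II}}$ and $\mathcal E=\mathcal A\cup\mathcal D$. Both the exact and the approximate steps satisfy $\Delta\lambda=H\Delta x$, and hence
$$
\Delta\lambda_{\mathcal A}=Y\Delta\lambda_{\mathcal I}+(H_{\mathcal{AE}}-YH_{\mathcal{IE}})\Delta x_{\mathcal E}.
$$
Every variable on the right is scaled by $\varepsilon$ or $\varepsilon^2$. So $\Delta\lambda_{\mathcal A}=\varepsilon Z(\varepsilon)\Delta w$, with a matrix $Z(\varepsilon)$ that is affine in $\varepsilon$. Step 4 applies with $g_j(w,\varepsilon)=Z(\varepsilon)(\Phi_\varepsilon^{j+1}(w)-\Phi_\varepsilon^j(w))$ and gives (14). ∎

## References

[1] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139 (1990), 165–170.

[2] T. Carleman. Application de la théorie des équations intégrales linéaires aux systèmes d'équations différentielles non linéaires. *Acta Math.* 59 (1932), 63–87.

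[3] D. Ek and A. Forsgren. Approximate solution of system of equations arising in interior-point methods for bound-constrained optimization. arXiv:2004.04057.

[4] D. Ek and A. Forsgren. A structured modified Newton approach for solving systems of nonlinear equations arising in interior-point methods for quadratic programming. arXiv:2009.07913.

[5] F. Facchinei, A. Fischer and C. Kanzow. On the accurate identification of active constraints. *SIAM J. Optim.* 9 (1998), 14–32.

[6] A. V. Fiacco and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques.* Wiley, 1968.

[7] A. Forsgren, P. E. Gill and J. D. Griffin. Iterative solution of augmented systems arising in interior methods. *SIAM J. Optim.* 18 (2007), 666–690.

[8] A. Griewank. On solving nonlinear equations with simple singularities or nearly singular solutions. *SIAM Rev.* 27 (1985), 537–563.

[9] P. Heeman and A. Forsgren. On the asymptotic behavior of a higher-order extrapolation primal-dual interior-point method for nonlinear programming. arXiv:2507.01866.

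[10] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49 (1952), 263–265.

[11] A. Mohammad-Nezhad, P. Sampourmahani and T. Terlaky. Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080.

[12] R. D. C. Monteiro and S. J. Wright. Local convergence of interior-point algorithms for degenerate monotone LCP. *Comput. Optim. Appl.* 3 (1994), 131–155.

[13] S. G. Nash and A. Sofer. A barrier method for large-scale constrained optimization. *ORSA J. Comput.* 5 (1993), 40–53.

[14] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[15] J. Stoer and M. Wechs. On the analyticity properties of infeasible-interior-point paths for monotone linear complementarity problems. *Numer. Math.* 81 (1999), 631–645.

[16] M. H. Wright. Some properties of the Hessian of the logarithmic barrier function. *Math. Program.* 67 (1994), 265–295.

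[17] S. J. Wright. *Primal-Dual Interior-Point Methods.* SIAM, 1997.

[18] S. J. Wright and D. Orban. Properties of the log-barrier function on degenerate nonlinear programs. *Math. Oper. Res.* 27 (2002), 585–613.
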